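\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rE}{\mathrm{E}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\hid}{\mathrm{hid}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bd}{\operatorname{EffBd}}
\newcommand{\Bds}{\operatorname{EffBd}^{\mathrm{s}}}
\newcommand{\flow}{\operatorname{flow}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{A Dichotomy for the Curse of Horizon in\\
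Off-Policy Evaluation with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semiparametric efficiency bound for off-policy evaluation (OPE) is polynomial in the horizon $T$ for Markov decision processes and exponential for non-Markov ones. We determine which behavior occurs for every decision process whose causal graph repeats in time, allowing hidden variables, confounded actions and unbounded memory. There are only two cases. With overlap constant $C$, the worst-case bound is either $O(T^3)$ for every $C$, or at least $(C/C_0)^{cT}$ for all $C\geq C_0$. A decidable graphical condition separates the cases, and for unconfounded actions it reduces to a bound on a maximum flow. The same condition characterizes polynomial sample complexity with a realizable model class. We also prove a sharp result for arbitrary finite graphs: when every mechanism has overlap $C$, the worst-case bound has order $C^\kappa$, where $\kappa$ is an explicit cut number.

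\vspace{\baselineskip}\noindent\textbf{Keywords}: Off-policy evaluation, Curse of horizon, Semiparametric efficiency, Hidden variables
\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), trajectories logged under a behavior policy are used to estimate the value of a different target policy. The main obstacle is the curse of horizon: the variance of importance sampling grows exponentially with the length of a trajectory \citep{liu2018}. \citet{kallus2020} showed that the curse belongs to the statistical model. The efficiency bound, which constrains every regular estimator, is generally exponential in the horizon for non-Markov decision processes (NMDPs) and polynomial for Markov decision processes (MDPs).

Applications rarely fit either model exactly. Part of the state may be unrecorded, noise may be correlated over time, and the logged actions may depend on information that the analyst does not have. Still, one often knows which variables can affect which. This leads to the general question behind the comparison of MDPs and NMDPs: \emph{which structural assumptions break the curse of horizon?}

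In this paper we answer the question, under overlap, for all assumptions that can be drawn as a causal graph repeating in time. Our main result, Theorem~\ref{thm:dichotomy}, is a dichotomy. Either a window of fixed length blocks certain paths in the graph, and the efficiency bound is $O(T^3)$ for every overlap constant, or no such window exists, and the worst-case bound is exponential in $T$ for every sufficiently large overlap constant. An algorithm decides which case holds. We also find, for every finite graph, the exact power $\kappa$ with which the overlap constant of the mechanisms enters the bound (Theorem~\ref{thm:exponent}).

Table~\ref{tab:examples} shows some consequences. A process can have a polynomial bound without being Markov of any order. On the other hand, allowing the transition noise of an MDP to be correlated across one time step makes the bound exponential. The bound can even be exponential when the value is identified and each reward is affected by only one action.

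\begin{table}[t]
\centering
\caption{The exponent $\kappa$ and the growth in $T$ of the worst-case efficiency bound, for a large fixed overlap constant. The models are defined in Section~\ref{sec:examples}.}\label{tab:examples}
\vspace{0.5em}
\begin{tabular}{lll}\toprule
Model & $\kappa$ & Growth\\\midrule
MDP & $2$ & polynomial\\
NMDP & $T+1$ & exponential\\
Partially observed MDP & $\geq T+1$ & exponential\\
MDP with serially correlated noise & $\geq T$ & exponential\\
Confounded MDP with mediators & $2$ & polynomial\\
Hidden reward type, target reads the state & $2$ & polynomial\\
Hidden reward type, target also reads the last reward & $\geq T+1$ & exponential\\
One-step effects with chained confounding & $T+1$ & exponential\\\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} defines the models, Section~\ref{sec:semi} recalls efficiency bounds, and Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:bounds} states the exponent theorem and the dichotomy. Section~\ref{sec:estimation} gives their finite-sample counterparts, and Section~\ref{sec:examples} works through the examples. Proofs are in Appendix~\ref{app:proofs}.

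\subsection{Problem Setup}\label{sec:setup}

\paragraph{Graphs.} A causal graph $G$ is a finite directed acyclic graph whose vertices are observed or hidden. The observed vertices $V=[m]=\{1,\dots,m\}$ are numbered in a topological order. They include a set $\cA$ of actions and a disjoint nonempty set $\cR$ of rewards. For each action $a$, the graph also specifies the set $\pa^e(a)\subseteq[a-1]$ of observed variables that the target policy may read.

For $v,w\in V$, write $v\to w$ if there is a directed path from $v$ to $w$ whose interior vertices are all hidden, and let $\pa(w)=\{v:v\to w\}$. Let $\hid(w)$ be the set of hidden vertices with such a path to $w$. Write $v\leftrightarrow w$ if $\hid(v)\cap\hid(w)\neq\emptyset$. Unless hidden vertices are mentioned, paths, parents and children refer to the edges $\to$. A set $A\subseteq V$ is \emph{connected} if it is connected by the edges $\leftrightarrow$ inside $A$. The \emph{districts} of $A$ are its maximal connected subsets.

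\paragraph{Systems.} An evaluation \emph{problem} on $G$ specifies a standard Borel space with a reference probability measure $\nu_v$ for each $v\in V$, a target density $\pi_a(x_a\mid x_{\pa^e(a)})$ for each action, and a function $R_r(x_r)\in[0,1]$ for each reward. All of these are known. The unknown is a \emph{system} $M$. It consists of independent noises $u_h$ on arbitrary spaces, one for each hidden vertex, and of \emph{mechanisms}
\[
k_v(x_v\mid x_{\pa(v)},u_{\hid(v)}),\qquad v\in V.
\]
These are densities with respect to $\nu_v$, bounded and bounded away from zero. This description is equivalent to drawing each hidden variable given its parents, on an unrestricted state space \citep{evans2016}. Indeed, a hidden variable can be written as a function of its parents and its own noise, and conversely it can store both.

The mechanisms of the actions form the behavior policy. We observe $n$ independent trajectories from the law $P$ with density $p=\rE_u\prod_{v\in V}k_v$ relative to $\nu=\bigotimes_v\nu_v$. Replacing $k_a$ by $\pi_a$ for every action gives the target law $P^e$. The estimand is
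\[
\rho(M)=\rE_{P^e}\Big[\sum_{r\in\cR}R_r(x_r)\Big].
\]

\paragraph{Templates.} A \emph{template} is a finite ordered list of variable types, $d$ of them observed and the rest hidden. Some observed types are actions and some are rewards. For each pair of types $(i,j)$ it gives an eventually periodic set of lags $\Lambda_{ij}\subseteq\{0,1,2,\dots\}$, such as $\emptyset$, $\{1\}$, or all positive integers. Lag $0$ is allowed only if $i<j$. The graph $G_T$ has vertices $(i,t)$ for $0\leq t\leq T$, with an edge from $(i,t)$ to $(j,t')$ whenever $t'-t\in\Lambda_{ij}$. The sets $\pa^e(a)$ are given by lag sets in the same way. Vertices are ordered by time and then by type, and $t(v)$ is the time of $v$. Only the graph repeats: mechanisms and policies may vary with time.

We use two forms of overlap.

\begin{assumption}[Overlap $C$]\label{asm:overlap}
There are constants $\ell_v>0$ such that $\ell_v\leq p(x_v\mid x_1,\dots,x_{v-1})\leq C\ell_v$ for all $v\in V$, and $\pi_a\leq C\ell_a$ for all $a\in\cA$.
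\end{assumption}

\begin{assumption}[Strong overlap $C$]\label{asm:strong}
The same holds with $k_v$ in place of $p(x_v\mid x_1,\dots,x_{v-1})$.
\end{assumption}

Assumption~\ref{asm:overlap} concerns only the observed law and the target policy. It follows from Assumption~\ref{asm:strong}, because $p(x_v\mid x_1,\dots,x_{v-1})$ is an average of $k_v$. In both cases $\ell_v\leq1\leq C\ell_v$. These are one-step conditions, and they permit trajectory density ratios that are exponential in $T$. Some condition on states is needed even in an MDP, since a state could otherwise store the whole history. \citet{kallus2020} bound the marginal state-action density ratio. In an MDP, Assumption~\ref{asm:overlap} is stronger and bounds that ratio by $C^2$. We impose no mixing condition on hidden variables.

\subsection{Summary of Semiparametric Inference}\label{sec:semi}

The efficiency bound is the supremum of the Cram\'er--Rao bounds of one-dimensional submodels \citep[Ch.~25]{vdv1998}. Fix a problem, a set of systems (the model), and a system $M$ in it. Consider paths $M_\theta$ in the model with $M_0=M$ whose observed laws are differentiable in quadratic mean at $0$, with Fisher information $\cI$. The bound at $M$ is the supremum over these paths of
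\[
\frac1{\cI}\,\limsup_{\theta\to0}\frac{\{\rho(M_\theta)-\rho(M)\}^2}{\theta^2},
\]
with $0/0=0$. When $\rho$ is pathwise differentiable, this is the variance of the efficient influence function, and no regular estimator has a smaller asymptotic variance.

To measure what a graph guarantees, we take the worst case. Let $\Bd(G,C)$ be the supremum of the bound, over all problems on $G$ and all systems, in the model defined by Assumption~\ref{asm:overlap}. Define $\Bds(G,C)$ in the same way from Assumption~\ref{asm:strong}. Then $\Bds(G,C)\leq\Bd(G,C)$.

\subsection{Summary of Literature}\label{sec:lit}

The curse of horizon has mostly been studied one model at a time. For MDPs, \citet{jiang2016} computed tabular Cram\'er--Rao bounds, \citet{liu2018} and \citet{xie2019} used marginalized density ratios, and \citet{kallus2020} derived and attained the efficiency bound. \citet{shi2024} treat confounded MDPs with mediators. For partially observed MDPs, positive results use mixing \citep{hu2023} or observations that are informative about the hidden state \citep{uehara2023}, and \citet{jajoo2026} gives a recent exponential lower bound. Mixing and informativeness are not graphical assumptions, so they lie outside our classification.

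Efficiency theory for a fixed graph was developed by \citet{rotnitzky2020} without hidden variables and by \citet{bhattacharya2022} for a class of graphs with them. \citet{phung2026} and \citet{nabi2026} study further constraints. This work describes influence functions. We ask how large the bound can be as the graph grows, and our proofs do not need the efficient influence function.

The quantitative theory of causal identification is closest to ours. \citet{schulman2016} found identifiable graphs on which identification is very badly conditioned, and \citet{gordon2021} gave upper bounds for small districts. \citet{bhattacharyya2021} obtain polynomial sample complexity when in-degrees, districts and the number of interventions are bounded, and they ask for better dependence on these quantities and on their positivity parameter. In OPE the number of interventions grows with $T$, and in-degrees and districts may grow too. \citet{hwang2024} and \citet{chen2024} study which positivity conditions suffice for identification.

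We borrow several ideas. The factorization over districts is due to \citet{tian2002}, and \citet{tian2008} applied it to policies. Our confounding channels extend the hedges of \citet{shpitser2006}, whose counterexamples also use parities. Perturbing a law along a connected set follows \citet{evans2018}, and superposing several hedges on separate coordinates follows \citet{lee2019}. Hitting sets of hedges appear in experimental design \citep{akbari2022}. \citet{jahn2025} exploit the repetition of a time-series graph to decide identifiability.

\section{Efficiency Bounds for Off-Policy Evaluation}\label{sec:bounds}

We first define the graphical quantities, then treat a general graph, and then let the horizon grow.

\subsection{Channels and Shields}

For a reward $r$, let $W_r$ consist of $r$ and its observed ancestors when each action $a$ has parents $\pa^e(a)$. Let $Y_r=W_r\sm\cA$. A \emph{relevant district} is a district of some $Y_r$.

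\begin{definition}[Channel]\label{def:channel}
Let $D$ be a relevant district. A set $Z\subseteq V\sm D$ is a \emph{channel} for $D$ if it is of one of the following two kinds.
\begin{enumerate}
\item \emph{Action channel}: some directed path from an action to $D$ has all its vertices but the last in $Z$.
\item \emph{Confounding channel}: there is a connected set $F\supsetneq D$, called a \emph{witness}, such that every vertex of $F\sm D$ has a directed path to $D$ inside $F\cup Z$.
\end{enumerate}
\end{definition}

\begin{definition}[Shield]
A \emph{shield} for $D$ is a set $S\subseteq V\sm D$ that meets every channel for $D$. Let $\kappa(D)$ be the smallest size of a shield, with $\kappa(D)=\infty$ if the empty set is a channel. Let $\kappa(G)$ be the maximum of $\kappa(D)$ over relevant districts.
\end{definition}

To interpret this, imagine that the variables in a channel copy their inputs without noise. An action channel can then present $D$ with inputs that never occur in the data. A confounding channel can make the inputs of $D$ reproduce the hidden noise acting on $D$. The data are informative only when noise interrupts all channels at once, and $\kappa(D)$ is the least number of variables at which this must happen. Without hidden variables, $D$ is a single vertex and $\kappa(D)$ is the size of a minimum vertex cut between the actions and $D$, where actions may themselves be cut.

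\begin{definition}[Window]
In $G_T$, let $t(D)=\max_{v\in D}t(v)$. The \emph{$K$-window} of $D$ is $\{v\in V\sm D:t(D)-K\leq t(v)\leq t(D)\}$. A template \emph{has window $K$} if, for every $T$, the $K$-window of every relevant district of $G_T$ is a shield. It has a \emph{finite window} if this holds for some $K$.
\end{definition}

\subsection{Efficiency Bounds in General Causal Graphs}

Our upper bounds come from a change-of-measure inequality. Let $b\leq m$ be the size of the largest district of $V$.

\begin{theorem}[Change of measure]\label{thm:change}
Let $M,M'$ be systems for the same problem on $G$, with observed laws $P,P'$. Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $M$ has strong overlap $C$, and $\bar\kappa=\kappa(G)<\infty$.
\item[(ii)] $M$ has overlap $C$, $G=G_T$, the $K$-window of every relevant district is a shield, and $\bar\kappa=d(K+1)$.
\end{enumerate}
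Then
\[
\{\rho(M)-\rho(M')\}^2\leq\tfrac12\,b\,|\cR|^2\,C^{\bar\kappa}\,\KL(P\,\|\,P').
\]
\end{theorem}

The inequality has no exponential dependence on in-degrees, district sizes or the number of actions. The exponent in case (i) cannot be improved for any graph.

\begin{theorem}[The exact exponent]\label{thm:exponent}
For every causal graph $G$ with $\kappa=\kappa(G)<\infty$, there are $c_G>0$ and $C_G$ such that
\[
c_G\,C^{\kappa}\leq\Bds(G,C)\leq\tfrac14\,b\,|\cR|^2\,C^{\kappa}\qquad\text{for all }C\geq C_G.
\]
The upper bound holds for all $C\geq1$. If $\kappa(G)=\infty$, then for large $C$ there is a problem in which $\rho$ is not identified, and $\Bds(G,C)=\infty$.
\end{theorem}

\begin{remark}
A witness for the empty channel is a hedge. Thus $\kappa(G)<\infty$ is the familiar criterion for identification \citep{shpitser2006,tian2008}, and the value of $\kappa(G)$ measures the statistical cost of identification.
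\end{remark}

\subsection{The Dichotomy}

The constant $c_G$ depends on the graph, so Theorem~\ref{thm:exponent} alone gives no growth in $T$ at fixed $C$. It also leaves room for intermediate behavior, such as $\kappa(G_T)$ of order $\log T$ or $\sqrt T$. Our main theorem resolves both points.

\begin{theorem}[Dichotomy for the curse of horizon]\label{thm:dichotomy}
Fix a template with $d$ observed types.
\begin{enumerate}
\item[(a)] If it has window $K$, then for all $T\geq0$ and $C\geq1$,
\[
\kappa(G_T)\leq d(K+1),\qquad \Bd(G_T,C)\leq\tfrac14\,d^3(T+1)^3\,C^{d(K+1)}.
\]
\item[(b)] If it has no finite window, there are $c>0$, $C_0$ and $T_0$ such that for all $T\geq T_0$ and $C\geq C_0$,
\[
\kappa(G_T)\geq cT,\qquad \Bd(G_T,C)\geq\Bds(G_T,C)\geq(C/C_0)^{cT}.
\]
The lower bound holds even if every observed variable takes at most eight values.
\item[(c)] There is an algorithm that decides from the template which case holds, and returns a window in case (a).
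\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) uses the weaker overlap assumption and part (b) the stronger one, so the classification is the same under either. The submodels used in (b) leave unchanged the mechanism of every action without hidden parents. When all actions are of this kind, knowing the behavior policy does not change the classification either.
\end{remark}

\begin{remark}
If $\kappa(G_T)<\infty$, every $T$-window is a shield, and the proof of (a) applies with $K=T$. So an identifiable template in case (b) has $\Bd(G_T,C)=C^{\Theta(T)}$ for large $C$.
\end{remark}

In reinforcement learning, actions are usually chosen from observed information. Confounding channels can then be ignored. Let $\flow(G)$ be the largest number of pairwise disjoint action channels of a single relevant district. For each district this is a maximum flow with unit vertex capacities.

\begin{theorem}[Unconfounded actions]\label{thm:flow}
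Suppose that no action has a hidden parent and that the edges leaving hidden types have bounded lags. Then the template has a finite window if and only if $\sup_T\flow(G_T)<\infty$.
\end{theorem}

The bound on lags still allows hidden variables to carry information forever, through edges from one hidden state to the next.

\section{Estimation with Polynomial Sample Complexity}\label{sec:estimation}

Efficiency bounds are asymptotic. Because Theorem~\ref{thm:change} holds for any two systems, it also gives a guarantee at every sample size. Let $\cF$ be a finite class of systems for a given problem. Let $\hat M$ maximize the likelihood of the observed trajectories over $\cF$, and set $\hat\rho=\rho(\hat M)$.

\begin{theorem}[Finite-sample bounds]\label{thm:finite}
\begin{enumerate}
\item[(a)] Suppose that $\cF$ contains the true system $M$, that all its members have overlap $C$, and that condition (i) or (ii) of Theorem~\ref{thm:change} holds. For every $n$, with probability at least $1-\alpha$,
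\[
\{\hat\rho-\rho(M)\}^2\leq2\,b\,|\cR|^2(1+m\log C)\,C^{\bar\kappa}\,\frac{\log(|\cF|/\alpha)}{n}.
\]
\item[(b)] For every $G$ there are $c'_G>0$ and $C_G$ with the following property. For all $C\geq C_G$ and all $n$, there are a problem and two systems with strong overlap $C$ such that every estimator has mean squared error at least $c'_G\min\{1,C^{\kappa(G)}/n\}$ under one of them.
\end{enumerate}
\end{theorem}

Say that a template has \emph{polynomial sample complexity} if the following holds. Given any problem on $G_T$ and any finite class $\cF$ with overlap $C$ that contains the truth, some estimator attains root mean squared error $\epsilon$ from a number of trajectories bounded by a fixed polynomial in $T$, $C$, $1/\epsilon$ and $\log|\cF|$.

\begin{corollary}\label{cor:pac}
A template has polynomial sample complexity if and only if it has a finite window.
\end{corollary}

\begin{remark}
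The estimator does not need to know a shield, and the hidden variables need not be identifiable. The guarantee is statistical. We make no claim about the cost of maximizing the likelihood.
\end{remark}

\section{Examples}\label{sec:examples}

We now verify Table~\ref{tab:examples}. Throughout, $T\geq2$.

\subsection{Markov and Non-Markov Processes}

In an MDP, $(s_t,a_t)$ are the parents of $r_t$ and $s_{t+1}$, and both policies read $s_t$. Districts are single vertices, and their parents form a shield. The channels $\{a_T\}$ and $\{a_{T-1},s_T\}$ for $\{r_T\}$ are disjoint, so $\kappa=2$. In an NMDP, all earlier states and actions are parents. Every $\{a_t\}$ is a channel for $\{r_T\}$ and the actions form a shield, so $\kappa=T+1$. Theorem~\ref{thm:exponent} gives the upper bounds $(T+1)^2C^2/4$ and $(T+1)^2C^{T+1}/4$. These have the same form as the bounds of \citet{kallus2020}.

\subsection{Hidden States and Hidden Noise}

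In a partially observed MDP, $s_t$ is hidden and the policies read observations of it. Then $a_t\to r_T$ for every $t$, so $\kappa\geq T+1$.

Next keep the states of an MDP observed, but add a hidden noise $e_t$ with children $s_t$ and $s_{t+1}$. Now $\{s_0,\dots,s_T\}$ is a relevant district with channels $\{a_0\},\dots,\{a_{T-1}\}$, so $\kappa\geq T$. The system at which we prove the lower bound makes no use of its hidden variables. It is therefore an MDP, and the exponential cost comes entirely from not knowing this.

Finally, let a hidden process with edges $h_t\to h_{t+1}$ and $h_t\to r_t$ affect only the rewards of an MDP, as a user's tastes might. Let the behavior policy read the whole observed past, including rewards. The data need not be Markov of any order, and the regression of $r_t$ on $(s_t,a_t)$ is confounded. If the target reads only $s_t$, the relevant districts are single vertices. A witness for $\{r_t\}$ consists of rewards, and every path into $r_t$ passes through $s_t$ or $a_t$. Hence $\kappa=2$. If the target also reads $r_{t-1}$, all rewards form one relevant district, every $\{a_t\}$ is a channel for it, and $\kappa\geq T+1$.

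\subsection{Confounded Actions}

In the model of \citet{shi2024}, a mediator $m_t$ has parents $(s_t,a_t)$, the variables $r_t,s_{t+1}$ have parents $(s_t,m_t)$, and a fresh hidden variable affects $a_t,r_t,s_{t+1}$. Each relevant district is a single vertex whose parents lie outside its district in $V$. The parents therefore form a shield. The channels $\{a_T\}$ and $\{a_{T-1},m_{T-1},s_T\}$ for $\{m_T\}$ are disjoint, so $\kappa=2$.

The last example shows that confounding channels are needed in general. Take the edges
\[
a_{t-1}\to s_t\to a_t\to r_t,\qquad s_{t-1}\leftrightarrow s_t,\qquad s_{t-1}\leftrightarrow a_t,\qquad s_t\leftrightarrow r_t,
\]
with a separate hidden variable for each edge $\leftrightarrow$. Let the target policy read nothing. The relevant districts are the sets $\{r_t\}$, each has the single parent $a_t$, and $\flow(G_T)=1$. However, for each $j\leq T$ the set $\{a_j\}$ is a confounding channel for $\{r_T\}$, with witness
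\[
F=\{r_T\}\cup\{s_j,\dots,s_T\}\cup\{a_{j+1},\dots,a_T\}.
\]
Conversely, the actions form a shield for every $\{r_t\}$. A witness for a channel without actions would contain $a_t$. If $a_j$ is its earliest action, connectedness forces $j\geq1$ and $s_{j-1}\in F$. The path from $s_{j-1}$ then forces $a_{j-1}\in F$, a contradiction. So $\kappa=T+1$. The value is identified at every horizon, but removing the confounding of the last action requires noise in all the earlier ones.

\section{Conclusions}

The contrast between MDPs and NMDPs is one case of a dichotomy that covers every causal graph repeating in time. The curse of horizon can be avoided exactly when a window of fixed length shields every relevant district from the actions and from confounding. Under strong overlap, the size of the smallest shields gives the exact dependence on the overlap constant.

Our results concern the worst case over mechanisms, with hidden variables of unrestricted cardinality. Particular instances can be easier, and the exponential lower bound says nothing about $C\leq C_0$. The decision procedure goes through finite automata and may be slow. We do not know the computational complexity of deciding whether a template has a finite window.

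\appendix

\section{Notation}

\begin{center}
\begin{tabular}{l|l}
$V=[m]$, $\cA$, $\cR$ & Observed vertices, actions, rewards\\
$d$, $b$ & Number of observed types, size of the largest district of $V$\\
$k_v$, $\pi_a$, $\nu_v$ & Mechanism, target density, reference measure\\
$W_r$, $Y_r$ & Ancestors of $r$ under the target policy, with and without actions\\
$D$, $Z$, $F$, $S$ & Relevant district, channel, connected set containing $D$, shield\\
$t(v)$, $t(D)$ & Time of a vertex, latest time in $D$\\
$Q_A$ & $\rE_u\prod_{v\in A}k_v$, the factor of $A\subseteq V$\\
$p_{w\mid A}$ & $Q_{A\cap[w]}/Q_{A\cap[w-1]}$, for $w\in A$
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Upper Bounds}

The factors $Q_A=\rE_u\prod_{v\in A}k_v$ of \citet{tian2002} have three properties, each immediate from the definition.
\begin{enumerate}
\item[(F1)] $Q_A$ depends only on $x_{A\cup\pa(A)}$.
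\item[(F2)] If $v\in A$ has no child in $A$, then $\int Q_A\dd\nu_v=Q_{A\sm v}$.
\item[(F3)] If $F$ is a union of districts of $A$, then $Q_A=Q_FQ_{A\sm F}$.
\end{enumerate}
By (F1) and (F2), $p_{w\mid A}=Q_{A\cap[w]}/Q_{A\cap[w-1]}$ is a density in $x_w$ that depends only on $x_{[w]}$. Hence $Q_A=\prod_{w\in A}p_{w\mid A}$ is a probability density relative to $\nu$, under which $p_{w\mid A}$ is the conditional density of $x_w$ given $x_{[w-1]}$. In the situation of (F3), $p_{w\mid A}=p_{w\mid F}$ for $w\in F$.

Put $Q^e_A=Q_{A\sm\cA}\prod_{a\in A\cap\cA}\pi_a$. These factors satisfy (F1) and (F2) when actions are given their target parents. In particular, $Q^e_{W_r}$ is the density of $x_{W_r}$ under $P^e$.

\begin{proof}[Proof of Theorem~\ref{thm:change}]
Primes refer to $M'$. For $F\subseteq V$ define
\[
g_F=\sum_{w\in F}\int p_{w\mid F}\log\frac{p_{w\mid F}}{p'_{w\mid F}}\dd\nu_w .
\]
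This is a nonnegative function of $x_{F\cup\pa(F)}$. If $F$ is a union of districts of $A$, conditioning on the past of each $w\in F$ gives
\begin{equation}\label{eq:Phi}
\Phi(F,A):=\int Q_A\log\frac{Q_F}{Q'_F}\dd\nu=\int Q_A\,g_F\dd\nu\geq0.
\end{equation}
By (F3), $\Phi(F,A)$ is additive over the districts in $F$. In particular, $\KL(P\|P')$ is the sum of $\Phi(F,V)$ over the districts $F$ of $V$.

Fix a reward $r$ and write $W=W_r$, $Y=Y_r$. The densities $\pi_a$ are common to both systems, so the same conditioning gives
\begin{equation}\label{eq:targetKL}
\KL(Q^e_W\,\|\,Q'^{\,e}_W)=\sum_{D\text{ district of }Y}\int Q^e_W\,g_D\dd\nu.
\end{equation}
Fix one such $D$, and let $F_D$ be the district of $V$ containing it. Let $S$ be a smallest shield in case (i), and the $K$-window in case (ii). Thus $|S|\leq\bar\kappa$. We will prove
\begin{equation}\label{eq:key}
\int Q^e_W\,g_D\dd\nu\leq C^{|S|}\,\Phi(F_D,V).
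\end{equation}
Each district of $V$ contains at most $b$ districts of $Y$, so \eqref{eq:key} bounds \eqref{eq:targetKL} by $bC^{\bar\kappa}\KL(P\|P')$. By Pinsker's inequality, the target means of $R_r$ under the two systems differ by at most $\{bC^{\bar\kappa}\KL(P\|P')/2\}^{1/2}$. Summing over $r$ gives the theorem.

\paragraph{Case (i): reducing the graph.}
Start from $A=V$, and at each stage let $F$ be the district of $A$ containing $D$. Apply the following moves until neither is possible.

\emph{Cut}: delete a vertex $v\in S\cap(A\sm F)$. The district $F$ is unchanged, and $Q_A\geq\ell_vQ_{A\sm v}$ because $k_v\geq\ell_v$. Since $g_F\geq0$, \eqref{eq:Phi} gives $\Phi(F,A\sm v)\leq\Phi(F,A)/\ell_v$.

\emph{Prune}: delete a vertex $v\in A\sm D$ with no child in $A$. If $v\notin F$, then $Q_F/Q'_F$ does not depend on $x_v$, and $\Phi(F,A\sm v)=\Phi(F,A)$ by (F2). If $v\in F$, then $Q_{A\sm F}$ does not depend on $x_v$. The log-sum inequality and (F2) give
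\[
\int Q_F\log\frac{Q_F}{Q'_F}\dd\nu_v\geq Q_{F\sm v}\log\frac{Q_{F\sm v}}{Q'_{F\sm v}}.
\]
Multiplying by $Q_{A\sm F}$ and integrating yields $\Phi(F,A)\geq\Phi(F\sm v,A\sm v)$. The right side is a sum of nonnegative terms over districts, and one of them belongs to the new district of $D$. So pruning never increases $\Phi$.

Let $A$ be the final set. Every vertex of $A\sm D$ has a child in $A$, and hence a directed path to $D$ inside $A$. Also, $A\sm F$ misses $S$. If $F\neq D$, then $A\sm F$ is a confounding channel that misses $S$, which is impossible. So $F=D$ and $A\cap S=\emptyset$. Similarly $A$ contains no action, since otherwise $A\sm D$ would be an action channel missing $S$. It follows that $A\subseteq Y$. A pruned vertex has no child in $A$, so $\pa(A)\subseteq A\cup S$. Each vertex of $S$ was cut at most once and $\ell_v\leq1$, so
\begin{equation}\label{eq:reduce}
\Phi(D,A)\leq\Phi(F_D,V)\prod_{v\in S}\ell_v^{-1}.
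\end{equation}

\paragraph{Case (i): passing to the target law.}
The upper bounds on $k_v$ and $\pi_a$, together with $C\ell_v\geq1$, give
\begin{equation}\label{eq:dominate}
Q^e_W\leq Q^e_{W\sm S}\prod_{v\in S}C\ell_v.
\end{equation}
No vertex of $W\sm(S\cup A)$ is a parent of a vertex of $A$, and $g_D$ does not depend on these vertices. Integrating them out in decreasing order with (F2) gives
\[
\int Q^e_{W\sm S}\,g_D\dd\nu=\int Q_A\,g_D\dd\nu=\Phi(D,A).
\]
Together with \eqref{eq:reduce} and \eqref{eq:dominate}, this proves \eqref{eq:key}.

\paragraph{Case (ii).}
Strong overlap was used only in the cut move and in \eqref{eq:dominate}. Let $v_D=\max D$. Since $S$ is a window, $S\cap[v_D]$ is a final segment of $[v_D]\sm D$.

Prune whenever possible. When no pruning is possible, $A\subseteq[v_D]$. So if $A\sm F$ meets $S$, its last vertex $v$ belongs to $S$, and we cut that vertex. We claim that at every stage
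\begin{equation}\label{eq:invariant}
\ell_w\,Q_{A\cap[w-1]}\leq Q_{A\cap[w]}\leq C\ell_w\,Q_{A\cap[w-1]}\qquad\text{for all }w\in A.
\end{equation}
For $A=V$ this is Assumption~\ref{asm:overlap}. When $v$ is pruned, the inequalities for $w<v$ are unchanged, and those for $w>v$ follow by integrating over $x_v$. When the last vertex $v$ of $A\sm F$ is cut, (F3) shows that all other $p_{w\mid A}$ are unchanged. This proves \eqref{eq:invariant}. It also gives $Q_A=p_{v\mid A}Q_{A\sm v}\geq\ell_vQ_{A\sm v}$ at each cut, so \eqref{eq:reduce} holds.

At the final stage, \eqref{eq:invariant} gives $p_{w\mid Y}=p_{w\mid D}=p_{w\mid A}\leq C\ell_w$ for $w\in D$. Applying this to every district of $Y$ gives $p_{w\mid Y}\leq C\ell_w$ for all $w\in Y$. Now replace $W$ by $W\cap[v_D]$, which does not change the left side of \eqref{eq:key}. Then $Q^e_W=Q_DQ^e_{W\sm D}$, and $S\cap W$ is a final segment of $W\sm D$. Hence $Q^e_W$ is $Q^e_{W\sm S}$ times one factor $p_{v\mid Y}$ or $\pi_v$ for each $v\in S\cap W$. This gives \eqref{eq:dominate}, and the rest of the argument is unchanged.
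\end{proof}

\begin{lemma}\label{lem:local}
Under condition (i) or (ii) of Theorem~\ref{thm:change}, the efficiency bound at $M$, in any model whose members have overlap $C$, is at most $b|\cR|^2C^{\bar\kappa}/4$.
\end{lemma}

\begin{proof}
Take a path with score $s$ and put $U_\theta=\sqrt{p_\theta/p}-1$. Then $U_\theta/\theta\to s/2$ in $L^2(P)$, and $C^{-m}\leq1+U_\theta\leq C^m$. Since $\rE_P[U_\theta^2+2U_\theta]=0$, we have $\KL(P\|P_\theta)=\rE_P\,\varphi(U_\theta)$, where $\varphi(u)=u^2+2u-2\log(1+u)$. On this range $\varphi(u)/u^2$ is bounded, and it tends to $2$ at $0$. Therefore $\KL(P\|P_\theta)/\theta^2\to\cI/2$. Apply Theorem~\ref{thm:change} with $M'=M_\theta$.
\end{proof}

\subsection{Lower Bounds}

The \emph{support} of an action channel is the channel itself. The support of a confounding channel $Z$ with witness $F$ is $Z$ together with the vertices of $F\sm D$ that have a child in $Z$.

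\begin{lemma}\label{lem:construction}
Let $Z_1,\dots,Z_J$ be channels for a district $D$ of $Y_r$, with each vertex in at most $N-1$ of them. Let $0<\delta\leq1/2$, and let $E$ be a random subset of $V$ that contains each vertex independently with probability $\delta$. There are a problem on finite spaces and systems $M_\theta$, $|\theta|\leq\theta_0=2^{-(J+1)m}$, all with strong overlap $2^{N+2}/\delta$, such that
\[
p_\theta=p_0(1+\theta s),\qquad \rho(M_\theta)=\rho(M_0)+\theta\Delta,
\]
where
\[
\Delta\geq2^{-J-m-1},\qquad \cI=\rE_{P_0}[s^2]\leq\Pr(E\text{ meets every }Z_j).
\]
If the supports are pairwise disjoint, we may take $N=2$, and each variable takes at most eight values.
\end{lemma}

\begin{proof}
\emph{The system $M_0$.} Each $x_v$ is a vector of signs, and $\nu_v$ is uniform. Some signs are \emph{free}, and the remaining $N_v\leq N$ are \emph{controlled}. Each controlled sign has a prescribed value, which is a function of $x_{\pa(v)}$ and the free signs of $v$. Set
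\begin{equation}\label{eq:mechanism}
k_v=\delta+(1-\delta)\,2^{N_v}\,\mathbb I[\text{all controlled signs of $v$ take their prescribed values}].
\end{equation}
Thus the free signs are uniform. With probability $\delta$ the vertex \emph{errs} and draws its controlled signs uniformly, and otherwise it follows the prescription. The set of erring vertices has the law of $E$. The target densities have the form \eqref{eq:mechanism} too, with their own prescriptions. Every vertex has a free sign $\omega_v$, and we put $\omega_D=\prod_{v\in D}\omega_v$. The other signs come in three groups.

First, each $v\in W_r\sm\{r\}$ chooses a child in $W_r$, with actions given their target parents. Each $v\in W_r$ has a controlled sign $\zeta_v$. Its prescribed value is the product of $\zeta_w$ over the vertices $w$ that chose $v$, multiplied by $\omega_v$ if $v\in D$. An action uses this prescription under the target policy, and the prescription $+1$ under the behavior policy. Let $R_r=(1+\zeta_r)/2$, and let all other rewards be zero. Under $P^e$, $\zeta_r=\omega_D$ if no vertex of $W_r$ errs. Otherwise $\zeta_r$ is uniform and independent of $\omega_D$.

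Second, let $Z_j$ be an action channel. Shorten its path so that only the first vertex is an action. Give each vertex of the path but the last a controlled sign $y^j_z$, prescribed to copy that of its predecessor. At the action, the prescription is $+1$ under the behavior policy and $-1$ under the target policy. Let $h_j=(1-y^j_z)/2$, where $z$ is the last vertex before $D$. If no vertex of the path errs, then $h_j=0$ under $P_0$ and $h_j=1$ under $P^e$. The path lies in $W_r$.

Third, let $Z_j$ be a confounding channel with witness $F_j$, and let $H$ be the set of such indices $j$. Discard from $Z_j$ the vertices that lie in $F_j$ or have no path to $D$ inside $F_j\cup Z_j$. Each vertex of $(F_j\sm D)\cup Z_j$ chooses a child in $F_j\cup Z_j$. Call $w\in F_j\sm D$ a \emph{source} if its choice lies in $Z_j$, and give it a free sign $\sigma^j_w$. Call $z\in Z_j$ an \emph{exit} if its choice lies in $F_j$. Give each $z\in Z_j$ a controlled sign $y^j_z$, prescribed to be the product of the signs $\sigma^j$ or $y^j$ of the vertices that chose $z$. Under the target policy, actions use the prescription $+1$ for these signs. Put
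\[
\chi_j=\prod_{w\text{ source}}\sigma^j_w\prod_{z\text{ exit}}y^j_z,\qquad h_j=\frac{1-\chi_j}{2}.
\]
If no vertex of $Z_j$ errs, then under $P_0$ each source sign reaches exactly one exit, so $h_j=0$.

The last sentence of the lemma is now clear: with disjoint supports, a vertex carries $\omega_v$, possibly $\zeta_v$, and at most one other sign.

\emph{The score.} Let $s=\omega_D\prod_{j=1}^Jh_j$. Then $|s|\leq1$, and under $P_0$ it vanishes unless every $Z_j$ contains an erring vertex. This gives the bound on $\cI$. Expand
\[
s=\sum_{I\subseteq H}\psi_I,\qquad \psi_I=(-1)^{|I|}\,2^{-|H|}\,\omega_D\prod_{j\notin H}h_j\prod_{j\in I}\chi_j,
\]
and let $F_I=D\cup\bigcup_{j\in I}F_j$. This set is connected. We claim that
\begin{equation}\label{eq:factor}
\psi_I=\prod_{v\in F_I}f_{I,v},
\end{equation}
where each $f_{I,v}$ is a nonempty product of distinct free signs of $v$, times a function of $x_{\pa(v)}$ bounded by $1$ in absolute value.

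To see this, assign $\omega_v$ to each $v\in D$, and the constant to one vertex of $D$. For $j\notin H$, assign $h_j$ to the endpoint of its path. For $j\in I$, assign each $\sigma^j_w$ to $w$ and each exit sign to the child chosen by that exit. Suppose that $w\in F_I\sm D$ has received none of its own free signs. Then $w\in F_j\sm D$ for some $j\in I$ and $w$ is not a source for $j$, so $w$ has a child in $F_I$. Multiply the factors of both $w$ and that child by $\omega_w$. This proves \eqref{eq:factor}. Since free signs are uniform under $k_v$, we have $\int k_vf_{I,v}\dd\nu_v=0$.

\emph{The submodel.} For each $I$, choose a spanning tree of $F_I$ made of edges $\leftrightarrow$. For each of its edges, append a new independent uniform sign to a hidden noise shared by the two endpoints. Let $\xi_{I,v}$ be the product of these signs over the tree edges at $v$. For $B\subseteq F_I$,
\begin{equation}\label{eq:tree}
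\rE_u\prod_{v\in B}\xi_{I,v}=\mathbb I[B=\emptyset\text{ or }B=F_I],
\end{equation}
because otherwise some tree edge has exactly one endpoint in $B$. Choose numbers $\tau_{I,v}$ with $|\tau_{I,v}|=|\theta|^{1/|F_I|}$ and $\prod_{v\in F_I}\tau_{I,v}=\theta$. Define $M_\theta$ by
\[
k^\theta_v=k_v\Big(1+\sum_{I:\,v\in F_I}\tau_{I,v}\,\xi_{I,v}\,f_{I,v}\Big).
\]
The sum has absolute value at most $2^J\theta_0^{1/m}=1/2$. So $k_v^\theta$ is a density with values in $[\delta/2,2^{N+1}]$. Since also $\pi_a\leq2^N$, the stated strong overlap holds with $\ell_v=\delta/2$.

Expand $\rE_u\prod_{v\in A}k^\theta_v$. By \eqref{eq:tree} and the independence of different trees, a term survives only if each $I$ that it uses is used at every vertex of $F_I$. All the sets $F_I$ contain $D$, so at most one $I$ is used. Hence
\[
Q^\theta_A=Q^0_A\Big(1+\theta\sum_{I:\,F_I\subseteq A}\psi_I\Big).
\]
Taking $A=V$ gives $p_\theta=p_0(1+\theta s)$. For $A=Y_r$, only $I=\emptyset$ contributes, because $D$ is a maximal connected subset of $Y_r$. So $\rho(M_\theta)-\rho(M_0)=\theta\Delta$, where $\Delta=\rE_{P^e}[R_r\psi_\emptyset]$ is computed in $M_0$. Given the set of erring vertices, the signs $(\omega,\zeta)$ are independent of the $h_j$. Therefore only the event that no vertex of $W_r$ errs contributes, and
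\[
\Delta=2^{-|H|}\cdot\tfrac12(1-\delta)^{|W_r|}\geq2^{-J-m-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
The upper bound is Lemma~\ref{lem:local}. For the lower bound, choose $D$ with $\kappa(D)=\kappa$, and apply Lemma~\ref{lem:construction} to the list of all its channels. Here $J$ and $N=J+1$ depend only on $G$. Take $\delta=2^{N+2}/C$, which is at most $1/2$ for $C\geq C_G=2^{N+3}$. If $E$ meets every channel, then $E\sm D$ is a shield, so $|E|\geq\kappa$. Thus
\begin{equation}\label{eq:info}
\cI\leq\binom m\kappa\delta^\kappa\leq2^{m+(N+2)m}\,C^{-\kappa},
\end{equation}
and $\Bds(G,C)\geq\Delta^2/\cI\geq c_GC^\kappa$. If $\kappa=\infty$, the list contains the empty channel and $s=0$. The systems $M_\theta$ then have the same observed law and different values.
\end{proof}

\subsection{The Dichotomy}

We use the theorem of \citet{buchi1960} and \citet{elgot1961}: from a sentence of monadic second-order (MSO) logic about finite words, one can compute a deterministic finite automaton that accepts exactly the words satisfying it. Such a sentence may compare positions, test the letter at a position, and quantify over positions and sets of positions.

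We first show that channels survive when the past is extended.

\begin{lemma}\label{lem:extend}
Let $T'\leq T$, and identify $G_{T'}$ with the last $T'+1$ time slices of $G_T$. In $G_{T'}$, let $Z$ be a channel for a district $D$ of $Y_r$. Then in $G_T$ the set $D$ lies in one district $D^+$ of $Y_r$, and $Z\sm D^+$ is a channel of the same kind for $D^+$. If $F$ is a witness for $Z$, then $F\cup D^+$ is a witness for $Z\sm D^+$.
\end{lemma}

\begin{proof}
Edges never go back in time. So the edges $\to$ between the identified vertices are the same in both graphs, as is membership of these vertices in $Y_r$. Every edge $\leftrightarrow$ of $G_{T'}$ is present in $G_T$. Hence $D^+$ exists. For an action channel, stop the path when it first enters $D^+$. For a confounding channel, $F\not\subseteq Y_r$ by the maximality of $D$, so $F\cup D^+\supsetneq D^+$. This set is connected, and the original directed paths lie in $(F\cup D^+)\cup(Z\sm D^+)$.
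\end{proof}

The next lemma turns one distant channel into linearly many disjoint ones.

\begin{lemma}\label{lem:repeat}
From the template one can compute $K\geq1$ with the following property. Suppose that a relevant district of some $G_{T_0}$ has a channel that misses its $K$-window. Then there are $c>0$ and $z\geq1$ such that, for every $T\geq T_0$, some relevant district of $G_T$ has a list of at least $cT$ channels of the same kind, each of size at most $z$, with pairwise disjoint supports.
\end{lemma}

\begin{proof}
Encode a triple $(r,D,Z)$ in $G_T$ as a word of length $T+1$. The letter at position $t$ records which types at time $t$ belong to $\{r\}$, to $D$ and to $Z$. For each kind of channel, consider the words for which $r$ is a reward, $D$ is a district of $Y_r$, and $Z$ is a channel of that kind for $D$.

These two languages are MSO-definable. A set of vertices is a tuple of sets of positions, one for each type. The relation $t'-t\in\Lambda$ is definable when $\Lambda$ is eventually periodic, so the edges of $G_T$ and the target parents are definable. Reachability from $v$ to $w$ along a definable relation, inside a given set, is definable: every subset that contains $v$ and is closed under the relation contains $w$. This defines in turn $\to$, $\leftrightarrow$, $Y_r$, its districts, and both parts of Definition~\ref{def:channel}. Let $K$ be the larger of the numbers of states of the two resulting automata.

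Let $(r,D,Z)$ in $G_{T_0}$ be as in the hypothesis. Vertices later than $t(D)$ lie on no path to $D$, so we may assume that all of $Z$ is earlier than $t(D)-K$. If $Z$ is empty, Lemma~\ref{lem:extend} gives an empty channel for every $T\geq T_0$. Its support is empty, and we list it $T$ times.

Otherwise the word has positions $t(D)-K,\dots,t(D)-1$. The automaton repeats a state while reading these $K$ letters. So the word can be written as $\mathsf w_1\mathsf w_2\mathsf w_3$, where $\mathsf w_2$ is nonempty, $\mathsf w_1$ contains all of $Z$, $\mathsf w_3$ contains the positions $t(D)$ and $t(r)$, and $\mathsf w_1\mathsf w_2^j\mathsf w_3$ is accepted for every $j\geq1$.

Put $q=|\mathsf w_1||\mathsf w_2|$. For $0\leq i\leq(T-T_0)/q$, the word with $j=1+i|\mathsf w_1|$ encodes a triple $(r_i,D_i,Z_i)$ in $G_{T_0+iq}$, with $|Z_i|=|Z|$. Whichever witness is chosen, no vertex of the support of $Z_i$ is later than the latest vertex of $Z_i$. So the support lies in the block $\mathsf w_1$.

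Embed all these graphs in $G_T$ as in Lemma~\ref{lem:extend}. The blocks $\mathsf w_3$ coincide. Hence the $r_i$ are the same vertex and the $D_i$ share a vertex, so all $D_i$ lie in the same district $D^+$. The blocks $\mathsf w_1$ are shifted by distinct multiples of $q\geq|\mathsf w_1|$, and are therefore disjoint. By Lemma~\ref{lem:extend}, the sets $Z_i\sm D^+$ are channels for $D^+$ whose supports lie in these blocks. Their number is $1+\lfloor(T-T_0)/q\rfloor\geq T/(T_0+q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(a) A $K$-window has at most $d(K+1)$ vertices. Apply Lemma~\ref{lem:local} under condition (ii), with $b,|\cR|\leq m=d(T+1)$.

(b) The hypothesis of Lemma~\ref{lem:repeat} holds for some $T_0$. Let $T\geq\max\{T_0,1\}$, and take the $J\geq cT$ channels that the lemma provides. They are disjoint, so $\kappa(G_T)\geq J$. Apply Lemma~\ref{lem:construction} with $N=2$ and $\delta=16/C$, where $C\geq32$. Disjointness gives $\cI\leq(z\delta)^J$. Hence
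\[
\Bds(G_T,C)\geq\frac{4^{-J-m-1}}{(16z/C)^J}=4^{-m-1}\Big(\frac{C}{64z}\Big)^J.
\]
Since $m+1\leq(2d+1)T$, the claim holds with $C_0=64z\cdot4^{(2d+1)/c}$.

(c) Compute $K$ from Lemma~\ref{lem:repeat}. If the template does not have window $K$, the lemma shows that $\kappa(G_T)$ is unbounded, so it has no finite window. It is therefore enough to test this one value of $K$. The words that encode a channel missing the $K$-window form an MSO-definable language. We construct its automaton and check whether it accepts any word.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
If the template has window $K$, then $\flow(G_T)\leq d(K+1)$. Conversely, suppose that $\flow(G_T)$ is bounded. Action channels are nonempty, so by Lemma~\ref{lem:repeat} there is $K\geq1$ such that every action channel meets the $K$-window of its district. Let $d_h$ be the number of hidden types, let $L$ bound the lags of edges leaving them, and put $K'=K+K(K+1)d_hL$. We show that the template has window $K'$.

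If not, some district $D$ of some $Y=Y_r$ has a confounding channel $Z$, with witness $F$, that lies entirely before the time $t_0=t(D)-K'$. Actions have no edges $\leftrightarrow$, so $F$ contains no action. A vertex with an action-free path to $D$ belongs to $Y$. In particular, every vertex of $F$ with time at least $t_0$ belongs to $Y$. But $F\not\subseteq Y$, so the path to $D$ from some vertex of $F$ contains an action. Stop this path when it first enters $D$, and start it at its last action. We obtain a path
\[
a\to v_1\to\dots\to v_l\to D,\qquad a\in Z,\quad v_i\in(F\cup Z)\cap(Y\sm D).
\]

Let $D'$ be any district of $Y$ that this path meets. The part of the path before its first entry into $D'$ is an action channel for $D'$, so it contains a vertex of time at least $t(D')-K$. This has three consequences. The vertices of the path in one district occupy at most $K+1$ distinct times. Consecutive vertices differ in time by at most $K$. The last vertex before $D$ has time at least $t(D)-K$. Since $t(a)<t_0$, the vertices $v_i$ with $t(v_i)\geq t_0$ occupy at least $(K'-K+1)/K>(K+1)d_hL$ distinct times. They therefore lie in more than $d_hL$ districts of $Y$.

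Each such $v_i$ belongs to $F$. Follow edges $\leftrightarrow$ inside $F$ from $v_i$ to $D$. Since $v_i\notin D$, this walk must leave $Y$, so it reaches a time before $t_0$. Let $w\leftrightarrow w'$ be its first edge with $t(w')<t_0$. Then $w$ lies in the same district of $Y$ as $v_i$. A hidden vertex shared by $w$ and $w'$ is earlier than $t_0$. On its hidden path to $w$, the last vertex earlier than $t_0$ belongs to $\hid(w)$ and has time in $[t_0-L,t_0-1]$. There are at most $d_hL$ hidden vertices in that interval. Each of them belongs to $\hid(w)$ for vertices $w$ of at most one district of $Y$. So the $v_i$ with $t(v_i)\geq t_0$ lie in at most $d_hL$ districts, a contradiction.
\end{proof}

\subsection{Finite-Sample Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(a) Write $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\dd\nu$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of a fixed $p'$ is at least that of $p$ with probability at most
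\[
\Big(\int\sqrt{pp'}\dd\nu\Big)^n\leq\exp\{-n\mathsf H^2(p,p')/2\}.
\]
By a union bound, $\mathsf H^2(p,\hat p)\leq2\log(|\cF|/\alpha)/n$ with probability at least $1-\alpha$. For any two densities, $\KL(P\|P')\leq(2+\log\|p/p'\|_\infty)\,\mathsf H^2(p,p')$ \citep[Lemma~5]{birge1998}. Overlap gives $p/\hat p\leq C^{2m}$. Now apply Theorem~\ref{thm:change} with $M'=\hat M$.

(b) Use the submodel from the proof of Theorem~\ref{thm:exponent}, and take the systems $M_0$ and $M_\theta$ with $\theta=\min\{\theta_0,(4n\cI)^{-1/2}\}$. We have $\KL(P_\theta\|P_0)\leq\chi^2(P_\theta\|P_0)=\theta^2\cI$. By Pinsker's inequality, the laws of the two samples are within total variation $1/2$. Le Cam's two-point argument then shows that every estimator has mean squared error at least $\theta^2\Delta^2/16$ under one of them. Both $\theta_0$ and the lower bound on $\Delta$ depend only on $G$. The claim follows from \eqref{eq:info}, or from $\cI=0$ when $\kappa(G)=\infty$.
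\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
With a finite window, apply Theorem~\ref{thm:finite}(a) under condition (ii) with $\alpha=\epsilon^2/(2|\cR|^2)$, and note that the error never exceeds $|\cR|$. Without a finite window, consider any polynomial. By Theorem~\ref{thm:dichotomy}(b), we can fix $T$ such that $\kappa(G_T)$ exceeds its degree. Fix $|\cF|=2$ and $\epsilon^2=c'_{G_T}/2$. For large $C$ the polynomial is smaller than $C^{\kappa(G_T)}$. By Theorem~\ref{thm:finite}(b), that many trajectories leave a mean squared error of at least $c'_{G_T}>\epsilon^2$ for some such class.
\end{proof}

\end{document}
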